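\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hmargin=1in,vmargin=1in]{geometry}

\title{A characterization of nonparametric saturated loglinear models for incomplete multivariate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\mcX}{\mathcal X}
\newcommand{\mcM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand\indep{\perp\!\!\!\perp}

\begin{document}
\maketitle

\begin{abstract}
We characterize the hierarchical loglinear models for multivariate missing data that are nonparametric saturated for every sensitivity function. The itemwise conditionally independent nonresponse model of Sadinle and Reiter is one of them. It is built recursively, with each missingness pattern borrowing from more complete patterns. We show that patterns may also borrow from one another in cycles, and that saturation is equivalent to a rank condition together with finitely many linear inequalities that do not involve the sample space. In particular, if the zero-one coefficient matrix of their construction is replaced by a normalized nonsingular matrix $B$, saturation holds exactly when $|B-I|$ has spectral radius at most one. The characterization holds for any set of patterns, for categorical variables, and for variables of any type with bounded log densities. Without boundedness, only the recursive models remain identified for every sensitivity function.
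\end{abstract}

\section{Introduction}

Incomplete data reveal only part of the joint distribution of the study variables and their missingness indicators, and the rest must be supplied by an assumption. The assumption is nonparametric saturated when every observed-data distribution has exactly one extension that satisfies it \citep{Robins97}. \citet{SR17} obtained such extensions from densities of the form
\begin{equation}\label{eq:B}
g(x,m)=\exp\Big\{\xi(x,m)+\sum_{n}B(m,n)\,\eta_n(x_{\bar n})\Big\}.
\end{equation}
Here $m$ and $n$ are missingness patterns, $x_{\bar n}$ collects the items observed under $n$, and $\xi$ is a known sensitivity function. Their coefficient $B(m,n)$ is one if every item missing under $n$ is missing under $m$, and zero otherwise. Their Theorem 1, with its extension to $\xi\neq0$, finds the functions $\eta_n$ one at a time. For $\xi=0$ the resulting distribution has itemwise conditionally independent nonresponse.

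In this article, we determine all the hierarchical loglinear models that are saturated for every $\xi$. A recursion is not needed. Patterns may borrow from one another in cycles, provided the total weight of the borrowing within each group of mutually dependent patterns is at most one, in a sense made precise in Section \ref{sec:main}. The threshold is attained, and beyond it identification fails. For models of the form \eqref{eq:B} the criterion bounds a spectral radius by one, and the model of \citet{SR17} has spectral radius zero. For models defined by itemwise conditional independence statements, the criterion can be read from a graph.

Most later work on itemwise conditionally independent nonresponse, also called no self-censoring \citep{Shpitser16}, concerns that model and its submodels. It includes the semiparametric theory of \citet{Malinsky22}, the graphical completeness results of \citet{Nabi20}, and the treatment of absent patterns by \citet{Phung25}. Other saturated classes include the sequential models of \citet{SR18}; the donor-based restrictions of \citet{ChenSadinle19}; the acyclic pattern graphs of \citet{Chen22}, among which the tree graphs of \citet{SuenChen26} are loglinear; and the convex selections of \citet{Simas26}. These papers construct particular saturated classes. Our results add (i) a necessary and sufficient condition over all hierarchical loglinear models, (ii) existence and uniqueness for models that come with neither a recursion nor a convex criterion, and (iii) an exact description of when boundedness can be dropped from the uniqueness statement.

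The closest mathematical results concern exponential maps in a fixed finite dimension. \citet{Muller16} characterize injectivity for all offsets through sign vectors, and our necessity proof uses their idea. \citet{Muller19} characterize bijectivity by adding further conditions. Applied here, these criteria involve vectors with one entry per cell, and would have to be checked separately for each of infinitely many table sizes. Our criterion is a single linear feasibility problem, and it also covers infinite sample spaces. Its form recalls the theorem of \citet{Camion66} on diagonal dominance and the spectral condition of \citet{Gautier19} for multihomogeneous maps. Our simplest cyclic models are Schr\"odinger systems, whose solvability for bounded data is known \citep[see][]{Carlier20}.

\section{Setup}

Item $X_j$, $j\in[p]=\{1,\ldots,p\}$, takes values in a space $\mcX_j$ with a nonzero $\sigma$-finite measure $\mu_j$. Let $\mcX$ and $\mu$ be the products. The vector $M$ of missingness indicators takes values in a nonempty set $\mcM\subseteq\{0,1\}^p$, where $M_j=1$ means that $X_j$ is missing. The complete pattern $0_p$ need not belong to $\mcM$. For a pattern $m$, let $O(m)=\{j:m_j=0\}$, and let $x_{\bar m}$ and $x_m$ be the observed and missing parts of $x$. We write $n\preceq m$ if $O(m)\subseteq O(n)$, and $n\prec m$ if also $n\ne m$. For $S\subseteq[p]$, the set of patterns that observe $S$ is $\mcM_S=\{m\in\mcM:S\subseteq O(m)\}$.

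A function $h(x,m)$ is regarded as a map from $\mcX$ to $\R^{\mcM}$ with coordinates $h_m$, and functions that agree almost everywhere are identified. A \emph{fiber} of $m$ is the set of all $x$ with a given value of $x_{\bar m}$. When the $\mu_j$ are probability measures, $E_m$ denotes integration over $x_m$, $\|\cdot\|_1$ is the norm of $L^1(\mu)$, and $\|\cdot\|_\infty$ is the supremum norm. We call $\mcX$ a \emph{table} if each $\mcX_j$ is finite and each $\mu_j$ is a probability measure with full support.

All densities are assumed positive. A full-data density $g$ \emph{fits} an observed-data density $f$ if
\[
\int g(x,m)\,\mu(dx_m)=f(x_{\bar m},m)\qquad(m\in\mcM).
\]

\section{Modeling under hierarchical loglinear restrictions}\label{sec:main}

\subsection{The characterization}

A loglinear restriction specifies how each interaction among the items may vary across patterns.

\begin{definition}\label{def:L}
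A hierarchical loglinear restriction is a family $L=(L_S:S\subseteq[p])$ of linear subspaces of $\R^{\mcM}$ such that $L_T\subseteq L_S$ whenever $S\subseteq T$, and $L_\emptyset$ contains the constant vectors. Let $L(\mcX)$ be the space of functions $\sum_S\theta_S(x_S)$, where $\theta_S$ is measurable with values in $L_S$. The model with sensitivity function $\xi$ consists of the densities $\exp(\xi+h)$ with $h\in L(\mcX)$.
\end{definition}

An ordinary hierarchical loglinear model for $(X,M)$ is obtained by letting $L_S$ be spanned by the vectors $m\mapsto\prod_{j\in T}m_j$ for which the model contains the term $X_SM_T$. Definition \ref{def:L} also allows arbitrary linear relations among patterns.

To extract interactions, put $\Delta_Sh(x,x')=\sum_{T\subseteq S}(-1)^{|S\setminus T|}h(x_T,x'_{[p]\setminus T})$. Then $h(x)=\sum_S\Delta_Sh(x,x')$, and $\Delta_S$ annihilates functions of $x_{S'}$ unless $S\subseteq S'$. By Fubini's theorem,
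\begin{equation}\label{eq:member}
h\in L(\mcX)\iff\Delta_Sh(x,x')\in L_S\ \text{ for all $S$ and almost all $(x,x')$}.
\end{equation}
For probability measures and bounded $h\in L(\mcX)$, let $P_Sh(x)=\int\Delta_Sh(x,x')\mu(dx')$. This is a function of $x_S$ with values in $L_S$, and $h=\sum_SP_Sh$. The operator $P_S$ acts on each coordinate $h_m$ separately, with norm at most $2^p$ on both $L^1$ and $L^\infty$.

Our first condition says that each interaction is unrestricted in the patterns that observe it, and that these patterns determine it in all the others.

\begin{condition}\label{c:1}
For every $S\subseteq[p]$, restriction to the coordinates in $\mcM_S$ is a bijection from $L_S$ to $\R^{\mcM_S}$.
\end{condition}

Under Condition \ref{c:1}, for $S\subseteq O(n)$ there is a unique $e_{n,S}\in L_S$ that equals one at $n$ and zero elsewhere on $\mcM_S$. The number $e_{n,S}(m)$ is the coefficient with which $m$ borrows the interaction $S$ from $n$. By definition,
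\begin{equation}\label{eq:hidden}
m\ne n\ \text{ and }\ e_{n,S}(m)\ne0\quad\Longrightarrow\quad S\not\subseteq O(m).
\end{equation}
The \emph{borrowing graph} has an arrow $n\to m$ when $m\neq n$ and $e_{n,S}(m)\ne0$ for some $S\subseteq O(n)$. We call its strongly connected components \emph{blocks}, and we order them so that no arrow points to an earlier block.

\begin{condition}\label{c:2}
There are weights $w_m>0$ such that every block $G$ satisfies
\begin{equation}\label{eq:dom}
\sum_{m\in G\setminus\{n\}}w_m|e_{n,S}(m)|\le w_n\qquad(n\in G,\ S\subseteq O(n)).
\end{equation}
\end{condition}

Borrowing between different blocks is unconstrained, so Condition \ref{c:2} holds automatically when the graph is acyclic.

\begin{theorem}\label{th:main}
For a hierarchical loglinear restriction $L$, the following are equivalent.
\begin{enumerate}
\item[(a)] Conditions \ref{c:1} and \ref{c:2} hold.
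\item[(b)] For all probability spaces $(\mcX_j,\mu_j)$, every bounded $\xi$, and every observed-data density $f$ with $\log f$ bounded, there is exactly one bounded $h\in L(\mcX)$ such that $\exp(\xi+h)$ fits $f$.
\item[(c)] On every table and for every $\xi$, each positive observed-data density is fitted by exactly one member of the model.
\end{enumerate}
If Condition \ref{c:1} holds and Condition \ref{c:2} fails, then for some table and some $\xi$ two distinct members of the model have the same observed-data distribution.
\end{theorem}

Statement (c) is a particular case of (b). In the rest of this section we show that (c) implies (a), and then that (a) implies (b).

\subsection{Necessity of the conditions}

\begin{proof}[Proof that (c) implies (a), and of the last assertion]
Take $\mcX_j=\{-1,1\}$ with the uniform measure, and $\xi=0$. Suppose that a nonzero $e\in L_S$ vanishes on $\mcM_S$. The two densities proportional to $\exp\{\pm e(m)\prod_{j\in S}x_j\}$ are distinct. They agree for $m\in\mcM_S$, and for any other $m$ they are interchanged by reversing a missing item in $S$. They therefore fit the same $f$, contrary to (c). So the map in Condition \ref{c:1} is injective.

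By (c), and because $L(\mcX)$ contains the constants, the smooth map $h\mapsto(E_me^{h_m})_m$ covers the positive orthant of a space of dimension $\sum_m2^{|O(m)|}=\sum_S|\mcM_S|$. Its domain has dimension $\sum_S\dim L_S$, which must be at least as large. Since $\dim L_S\le|\mcM_S|$ for each $S$, equality holds throughout, and Condition \ref{c:1} follows.

Now assume Condition \ref{c:1}, fix a block $G$, and let $J=\{(n,S):n\in G,\ S\subseteq O(n)\}$. Define a matrix $A$ with rows in $G$ and columns in $J$, whose entry at $m$ and $(n,S)$ is $|e_{n,S}(m)|$ if $m\ne n$, and $-1$ if $m=n$. By the minimax theorem for matrix games, either $w^{\top}A\le0$ for some nonzero $w\ge0$, or all entries of $At$ are positive for some $t\ge0$. In the first case \eqref{eq:dom} holds. Moreover, within $G$, $w_m>0$ and $n\to m$ imply $w_n>0$, so all the weights are positive.

Thus, if Condition \ref{c:2} fails, the second case occurs for some block. Take $\mcX_j=\{-1,1\}^J$ and
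\[
h(x)=\sum_{(n,S)\in J}t_{n,S}\,e_{n,S}\prod_{j\in S}x_{j,(n,S)}\ \in L(\mcX).
\]
On a fiber of $m$, the terms with $n=m$ are constant. By \eqref{eq:hidden}, the other nonzero terms can be given any combination of signs. For $m\in G$, the maximum of $h_m$ on each fiber is therefore at least $(At)_m>0$, and the minimum is at most $-(At)_m$. For $m\notin G$, either $h_m=0$ or $h_m$ takes both signs on each fiber. We can hence choose a positive density $g$, one fiber at a time, such that $E_m\{g_m(e^{h_m}-1)\}=0$ for all $m$. With $\xi=\log g$, the distinct densities $g$ and $ge^h$ belong to the model and fit the same $f$.
\end{proof}

\subsection{Three lemmas for tables}

For the inductions we need slightly more general objects. A \emph{system} is a finite set $G$ with sets $O(m)\subseteq[p]$, $m\in G$, not necessarily distinct, and subspaces $L_S\subseteq\R^G$ that decrease in $S$ and satisfy Condition \ref{c:1}. We define $G_S=\{m\in G:S\subseteq O(m)\}$, the vectors $e_{n,S}$, the fibers and the borrowing graph as before. The system is \emph{dominated} if \eqref{eq:dom} holds for the whole set $G$ with positive weights.

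We use the equality case of the classical argument for diagonally dominant matrices \citep{Taussky49}. Let $b_n\in\R^G$, $n\in G$, satisfy $b_n(n)=1$ and $\sum_{m\ne n}|b_n(m)|\le1$. Suppose that $c_n\neq0$ for $n\in C$ and that $\sum_{n\in C}c_nb_n(m)=0$ for all $m\in C$. Then
\[
\sum_{m\in C}|c_m|\le\sum_{m\in C}\ \sum_{n\in C\setminus\{m\}}|c_nb_n(m)|\le\sum_{n\in C}|c_n|.
\]
Equality forces $\sum_{m\in C\setminus\{n\}}|b_n(m)|=1$ and $c_nb_n(m)=-\sgn(c_m)|c_nb_n(m)|$ for distinct $m,n\in C$. Consequently,
\begin{equation}\label{eq:taussky}
b_n\text{ vanishes outside }C,\qquad\sum_{m\in C}\sgn(c_m)\,b_n(m)=0\qquad(n\in C).
\end{equation}
In particular, a null vector of a principal submatrix of $\{b_n(m)\}$ gives a linear relation among the full vectors $b_n$.

The first lemma writes $h$ so that the terms attached to any one pattern do not cancel.

\begin{lemma}\label{l:rep}
For a dominated system and a table $\mcX$, every $h\in L(\mcX)$ can be written as
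\[
h=\sum_{n\in G}\sum_{S\subseteq O(n)}e_{n,S}\,\phi_{n,S}(x_S),\qquad\text{with}\quad\Big\|\sum_S\phi_{n,S}\Big\|_\infty=\sum_S\|\phi_{n,S}\|_\infty\quad(n\in G).
\]
\end{lemma}

\begin{proof}
After multiplying coordinate $m$ by $w_m$, we may assume that all weights equal one. We use induction on $|G|$. Put $b_n=e_{n,O(n)}$. If these vectors are linearly independent, as they are when $|G|=1$, then $\{b_n:n\in G_S\}$ is a basis of $L_S$ for each $S$. In that case $h=\sum_nb_n\eta_n(x_{O(n)})$, with a single term for each $n$.

Otherwise take a minimal dependent set $C$, with $\sum_{n\in C}c_nb_n=0$ and $c_{n_0}>0$ for some $n_0\in C$. Then $|C|\ge2$. By \eqref{eq:taussky} and a dimension count, the span $V$ of $\{b_n:n\in C\}$ consists of all $e$ that vanish outside $C$ and satisfy $\sum_{m\in C}\sgn(c_m)e(m)=0$. By minimality, $\{b_n(m)\}_{m,n\in C'}$ is nonsingular for every proper subset $C'$ of $C$. Let $Z=\bigcap_{n\in C}O(n)$. We have $Z\ne O(n_0)$, since otherwise $b_{n_0}$ would vanish on $C\setminus\{n_0\}$, contrary to \eqref{eq:taussky}.

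We merge $C$ into a single element that observes $Z$. Let $G'=(G\setminus C)\cup\{n_0\}$, with $O'(n_0)=Z$ and $O'(m)=O(m)$ otherwise. Define $\pi:\R^G\to\R^{G'}$ by
\[
\pi e(n_0)=\sum_{m\in C}\sgn(c_m)e(m),\qquad\pi e(m)=e(m)\quad(m\notin C),
\]
and put $L'_S=\pi L_S$. We claim that
\begin{equation}\label{eq:ker}
e\in L_S,\quad\pi e=0\text{ on }G'_S\quad\Longrightarrow\quad e\in\operatorname{span}\{b_n:n\in C\cap G_S\}.
\end{equation}
Such an $e$ vanishes on $G_S\setminus C$, so by Condition \ref{c:1} it suffices to find an element of the span that agrees with $e$ on $C\cap G_S$. If $S\subseteq Z$, this follows from the description of $V$. If $S\not\subseteq Z$, then $C\cap G_S$ is a proper subset of $C$, and it follows from nonsingularity.

Since $\pi V=0$, \eqref{eq:ker} shows that restriction to $G'_S$ is injective on $L'_S$. For $n\in G'_S$, the vector $\pi e_{n,S}$ equals one at $n$ and zero elsewhere on $G'_S$. Hence $L'$ is a system with $e'_{n,S}=\pi e_{n,S}$. It is dominated, because $\pi$ does not increase the sum of the absolute values of the coordinates.

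Apply the induction hypothesis to $\pi h$, obtaining functions $\phi_{n,S}$ for $n\in G'$ and $S\subseteq O'(n)$. The remainder $k=h-\sum e_{n,S}\phi_{n,S}$ belongs to $L(\mcX)$ and has $\pi k=0$. Applying \eqref{eq:ker} to the values of each $P_Sk$ gives $k=\sum_{n\in C}b_n\psi_n(x_{O(n)})$. We take $\phi_{n,O(n)}=\psi_n$ for $n\in C$.

The required equality of norms now holds except possibly at $n_0$. There we have the term $\psi_{n_0}$ and the sum $\zeta(x_Z)=\sum_{S\subseteq Z}\phi_{n_0,S}$, whose norm is the sum of the norms of its terms. Choose $z$ and $\sigma\in\{-1,1\}$ with $\sigma\zeta(z)=\|\zeta\|_\infty$, and add $N\sigma c_nI(x_Z=z)$ to $\psi_n$ for every $n\in C$. This leaves $k$ unchanged. For large $N$, the function $\sigma\psi_{n_0}$ attains the value $\|\psi_{n_0}\|_\infty$ at a point with $x_Z=z$. Then $\|\psi_{n_0}+\zeta\|_\infty=\|\psi_{n_0}\|_\infty+\|\zeta\|_\infty$.
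\end{proof}

On each fiber of $m$, define
\[
s_m(h)=\min\Big(\max_{x_m}h_m,\ -\min_{x_m}h_m\Big).
\]
This function of $x_{\bar m}$ measures how far $h_m$ extends on both sides of zero. It is negative on fibers where $h_m$ has a single strict sign.

\begin{lemma}\label{l:key}
Consider a dominated system, a table, and $T\subseteq[p]$. If $h=\sum_S\theta_S(x_S)$, where $\theta_S$ takes values in $L_{S\cup T}$, then
\[
\sum_{m\notin G_T}w_m\|h_m\|_\infty+\sum_{m\in G_T}w_m\min_{x_{\bar m}}s_m(h)\le0.
\]
\end{lemma}

\begin{proof}
If $G_T$ is empty, then $L_T=\{0\}$ and $h=0$. Otherwise the restrictions of the spaces $L_{S\cup T}$ to $G_T$ form a dominated system. By Lemma \ref{l:rep},
\[
h=\sum_{n\in G_T}\sum_{S\subseteq O(n)}e_{n,S\cup T}\,\phi_{n,S}(x_S)
\]
on $G_T$, where $\eta_n=\sum_S\phi_{n,S}$ has norm $\sum_S\|\phi_{n,S}\|_\infty$. Both sides take values in $L_T$, so the identity holds on all of $G$. Put
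\[
H_m=\sum_{n\in G_T\setminus\{m\}}\sum_{S\subseteq O(n)}|e_{n,S\cup T}(m)|\,\|\phi_{n,S}\|_\infty .
\]
For $m\notin G_T$ we have $\|h_m\|_\infty\le H_m$. For $m\in G_T$ we have $|h_m-\eta_m|\le H_m$, and $\eta_m$ is constant on the fibers of $m$. On a fiber where $|\eta_m|$ is largest, $s_m(h)\le H_m-\|\eta_m\|_\infty$. Finally, \eqref{eq:dom} gives $\sum_{m\in G}w_mH_m\le\sum_{n\in G_T}w_n\|\eta_n\|_\infty$.
\end{proof}

With $T=\emptyset$, Lemma \ref{l:key} concerns only the least favorable fiber of each pattern. The next lemma converts it into a bound on averages, with a constant that does not depend on the table.

\begin{lemma}\label{l:spread}
Consider a dominated system with a strongly connected borrowing graph, and let $0<\kappa\le1$. There is a constant $K$ such that, for every table and every $\delta\ge0$, any $h\in L(\mcX)$ with
\begin{equation}\label{eq:slack}
s_m(h)\ge\kappa E_m|h_m|-\delta\quad\text{on all fibers of all }m\in G
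\end{equation}
satisfies $\max_m\|h_m\|_1\le K\delta$.
\end{lemma}

\begin{proof}
Fix $n_0\in G$, and let $r_Z(x_Z)$ be the integral of $|h_{n_0}|$ over the items outside $Z$. To \emph{enlarge} a table is to attach independent uniform signs to some items, each sign being observed when its item is. Call a pair $(n,Z)$ with $Z\subseteq O(n)$ \emph{reachable} if there are constants $\kappa'\in(0,1]$ and $c>0$, independent of the table, $h$ and $\delta$, with the following property. On some enlargement $\mcX'$ there is an $h'\in L(\mcX')$ that satisfies \eqref{eq:slack} with $\kappa'$ in place of $\kappa$, and has $E_n|h'_n|\ge c\,r_Z$. The pair $(n_0,O(n_0))$ is reachable, with $h'=h$.

Suppose that $(n,Z)$ is reachable and $Z\subseteq S\subseteq O(n)$. We show that $(m,Z\cap O(m))$ is reachable whenever $m\ne n$ and $e_{n,S}(m)\ne0$. Attach a new sign to each item in $S$, let $\chi$ be the product of these signs, and put
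\[
h''=h'+\tfrac12c\kappa'\,e_{n,S}\,r_Z\,\chi .
\]
The added term is a function of the items in $S$ with values in $L_S$. We check \eqref{eq:slack} for $h''$ with the constant $\kappa'/3$. Coordinates at which $e_{n,S}$ vanishes are unchanged.

On a fiber of $n$, write $\alpha=E_n|h'_n|$. The added term is constant there, with absolute value at most $\kappa'\alpha/2$. Hence $s_n(h'')\ge\kappa'\alpha/2-\delta$ and $E_n|h''_n|\le3\alpha/2$, as required.

For $m\ne n$ with $e_{n,S}(m)\ne0$, write $\alpha=E_m|h'_m|$, $v=c\kappa'|e_{n,S}(m)|r_Z/2$ and $\beta=E_mv$. By \eqref{eq:hidden}, on each fiber of $m$ the sign $\chi$ is uniform and independent of $(h'_m,v)$. Therefore
\[
s_m(h'')\ge s_m(h')\ge\kappa'\alpha-\delta,\qquad s_m(h'')\ge\beta-\alpha,\qquad\beta\le E_m|h''_m|\le\alpha+\beta .
\]
Averaging the first two bounds with weights $1-\kappa'/3$ and $\kappa'/3$ gives $s_m(h'')\ge\kappa'(\alpha+\beta)/3-\delta$. This completes the check. Since $\beta$ is a fixed positive multiple of $r_{Z\cap O(m)}$, the pair $(m,Z\cap O(m))$ is reachable.

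Now choose a reachable pair whose set $Z$ has the smallest size, and let $\Gamma$ be the set of all $n$ for which $(n,Z)$ is reachable. For $n\in\Gamma$ and $S\subseteq O(n)$, the preceding step and minimality show that $e_{n,S\cup Z}$ vanishes outside $\Gamma$. As $\Gamma\subseteq G_Z$, this vector equals one at $n$ and zero elsewhere on $G_S$. It belongs to $L_S$, so it is $e_{n,S}$. Thus no arrow leaves $\Gamma$, and strong connectivity gives $\Gamma=G$. In particular, every element of $G$ observes $Z$.

Take the function $h'$ associated with a reachable pair $(n,Z)$, and fix the values of the enlarged items in $Z$. Each fiber of the resulting subtable is a fiber of $\mcX'$. Lemma \ref{l:key} with $T=\emptyset$ gives $w_n\kappa'c\,r_Z\le\delta\sum_mw_m$. Integrating over $x_Z$ bounds $\|h_{n_0}\|_1$, and $n_0$ was arbitrary.
\end{proof}

\subsection{Sufficiency of the conditions}

\begin{proof}[Proof that (a) implies (b)]
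For a block $G$, let $L^G_S$ consist of the restrictions to $G$ of those vectors in $L_S$ that vanish on all earlier blocks. These spaces decrease in $S$, and $L^G_S$ is spanned by the restrictions of the vectors $e_{n,S}$, $n\in G_S$. So $L^G$ is a dominated system with a strongly connected graph.

Any bounded $h\in L(\mcX)$ equals $\sum_n\sum_{S\subseteq O(n)}e_{n,S}P_Sh_n$. Let $u\in L^G(\mcX)$ be the sum of the terms with $n\in G$, restricted to $G$. Terms from later blocks vanish on $G$. Hence, with $K$ depending only on $L$,
\begin{equation}\label{eq:block}
\max_{m\in G}\|h_m-u_m\|_q\le K\max_{n\text{ in an earlier block}}\|h_n\|_q\qquad(q=1,\infty),
\end{equation}
where the right side is zero for the first block. The value of $K$ may change from line to line.

\emph{Step 1: a uniform bound.} On any table, if $h\in L(\mcX)$ and $|\log E_me^{h_m}|\le R$ for all $m$, then $\max_m\|h_m\|_\infty\le KR$, where $K$ depends only on $L$.

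We argue by induction over the blocks. By \eqref{eq:block}, $|\log E_me^{u_m}|\le R'=KR$ for $m\in G$. Fix $j$ and $a,a'\in\mcX_j$, and put $d(x)=u(a,x_{-j})-u(a',x_{-j})$. Only interactions containing $j$ contribute to $d$, so Lemma \ref{l:key} applies with $T=\{j\}$. If $m\in G$ observes $j$, then $s_m(d)\ge-2R'$. Otherwise $d_m$ would exceed $2R'$ throughout a fiber, or lie below $-2R'$ throughout a fiber, and two values of $\log E_me^{u_m}$ would differ by more than $2R'$. The lemma now gives $\|d_m\|_\infty\le KR'$ whenever $m\in G$ misses $j$. Changing the missing items one at a time, we see that $u_m$ varies by at most $pKR'$ on a fiber. Since $\log E_me^{u_m}$ lies between its extreme values there, $\|u_m\|_\infty\le(pK+1)R'$. Another use of \eqref{eq:block} completes the induction.

\emph{Step 2: stability.} On arbitrary probability spaces, let $h^k\in L(\mcX)$ be uniformly bounded, and let $\kappa\le v^k(x,m)\le1/\kappa$ for some $\kappa>0$. If $E_m(v^k_mh^k_m)\to0$ in $L^1$ for all $m$, then $h^k_m\to0$ in $L^1$ for all $m$.

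We again use induction over the blocks. The functions $u^k$ are uniformly bounded, and \eqref{eq:block} shows that $E_m(v^k_mu^k_m)\to0$ in $L^1$ for $m\in G$. It suffices to prove that $u^k\to0$. Draw $N$ independent points from each $\mu_j$, and regard $u^k$ and $v^k$ as functions on the table $\{1,\ldots,N\}^p$ with the uniform measure. On this table $u^k$ still satisfies the restriction $L^G$.

The inequality of \citet{McDiarmid89} states that a function of $l$ independent variables, which changes by at most $\gamma$ when one variable is changed, deviates from its mean by more than $t$ with probability at most $2\exp\{-2t^2/(l\gamma^2)\}$. Apply it to the mean of $v^k_mu^k_m$ over a fiber of the sampled table, conditionally on the draws of the observed items. Here $l\le pN$, $\gamma=O(1/N)$, and the conditional expectation is the corresponding value of $E_m(v^k_mu^k_m)$. By Markov's inequality, that value exceeds $N^{-1/3}$ in absolute value with probability tending to zero as $k\to\infty$. Thus all the fiber means are at most $\delta=2N^{-1/3}$ in absolute value, outside an event of probability at most $\epsilon_N+o(1)$ as $k\to\infty$. Here $\epsilon_N=2|G|N^p\exp(-cN^{1/3})$, and $c>0$ does not depend on $k$ or $N$.

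Outside that event, consider one fiber, and let $\bar u$ be the $v^k_m$-weighted mean of $u^k_m$ on it, so that $|\bar u|\le\delta/\kappa$. The positive and negative parts of $u^k_m-\bar u$ have equal weighted means. Each therefore has maximum at least $\kappa^2/2$ times the unweighted mean of $|u^k_m-\bar u|$. It follows that $u^k$ satisfies \eqref{eq:slack} on the sampled table, with $\kappa^2/2$ and $2\delta/\kappa$ in place of $\kappa$ and $\delta$. By Lemma \ref{l:spread}, the mean of $|u^k_m|$ over the table is at most $KN^{-1/3}$. This mean is always bounded, and its expectation is $\|u^k_m\|_1$. Hence $\limsup_k\|u^k_m\|_1\le K(N^{-1/3}+\epsilon_N)$ with $K$ free of $N$, and we let $N\to\infty$.

\emph{Step 3: uniqueness.} For bounded $h$ and $h'$,
\begin{equation}\label{eq:mvt}
e^{\xi+h}-e^{\xi+h'}=v\,(h-h'),\qquad v=\int_0^1e^{\xi+th+(1-t)h'}dt,
\end{equation}
and $v$ is bounded away from zero and infinity. If $h,h'\in L(\mcX)$ and $E_me^{\xi_m+h_m}=E_me^{\xi_m+h'_m}$ for all $m$, Step 2 applied to the constant sequence $h-h'$ gives $h=h'$.

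\emph{Step 4: existence.} On a table, let $\Phi(h)=(\log E_me^{\xi_m+h_m})_m$ for $h\in L(\mcX)$. By Condition \ref{c:1}, the domain has dimension
\[
\sum_S|\mcM_S|\prod_{j\in S}(|\mcX_j|-1)=\sum_m\prod_{j\in O(m)}|\mcX_j|,
\]
which is the dimension of the target space. The map is continuous and injective, so its image is open by invariance of domain. By Step 1, preimages of bounded sets are bounded, so the image is also closed. Hence $\Phi$ is onto.

On arbitrary probability spaces, choose uniformly bounded $\xi^k\to\xi$ and $\ell^k_m(x_{\bar m})\to\log f(x_{\bar m},m)$ in $L^1$. For each $k$, we can take these functions to be constant on the cells of a product of finite partitions of the $\mcX_j$ into sets of positive measure. The cells form a table, so there is an $h^k\in L(\mcX)$ with $\log E_m\exp(\xi^k_m+h^k_m)=\ell^k_m$ for all $m$. By Step 1 the $h^k$ are uniformly bounded. Therefore $E_m\exp(\xi_m+h^k_m)\to f(\cdot,m)$ in $L^1$. By \eqref{eq:mvt} and Step 2, $h^{k_i}-h^{l_i}\to0$ in $L^1$ whenever $k_i,l_i\to\infty$. So $h^k$ converges in $L^1$, and almost everywhere along a subsequence. Its limit $h$ is bounded and belongs to $L(\mcX)$ by \eqref{eq:member}, and $\exp(\xi+h)$ fits $f$.
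\end{proof}

Step 2 also gives a continuity property. If uniformly bounded solutions fit observed-data densities that converge in $L^1$, then the solutions converge in $L^1$.

\section{Loglinear models with unbounded log densities}

The boundedness in Theorem \ref{th:main}(b) can be removed from the uniqueness statement exactly when the borrowing graph has no cycles.

\begin{theorem}\label{th:unb}
Let $L$ satisfy Condition \ref{c:1}, and put $b_n=e_{n,O(n)}$.
\begin{enumerate}
\item[(a)] Suppose that the borrowing graph is acyclic. For any sample space, any real-valued measurable $\xi$ and any $f$, at most one member of the model fits $f$. One exists if and only if the integrals in the recursion
\[
\eta_m(x_{\bar m})=\log f(x_{\bar m},m)-\log\int\exp\Big\{\xi(x,m)+\sum_{n:\,n\to m}b_n(m)\eta_n(x_{\bar n})\Big\}\mu(dx_m)
\]
are finite almost everywhere. It is then given by \eqref{eq:B} with $B(m,n)=b_n(m)$.
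\item[(b)] Suppose that the borrowing graph has a cycle. For some Euclidean spaces $\mcX_j$ and some quadratic $\xi$, the model contains two distinct densities, each normal within every pattern, that fit the same $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a) the matrix $\{b_n(m)\}$ is triangular with unit diagonal. So $\{b_n:n\in\mcM_S\}$ is a basis of $L_S$, and the members of the model are the densities \eqref{eq:B}. We now argue as \citet{SR17} do. The factor $\exp(\eta_m)$ can be taken outside the integral over $x_m$, so fitting $f$ is equivalent to the recursion. The recursion determines the $\eta_m$ successively, and they are real-valued exactly when the integrals are finite.

In case (b) take a block $G$ with $|G|\ge2$, and let $J=\{(n,S):n\in G,\ S\subseteq O(n)\}$. Put $\mcX_j=\R^J$, with Lebesgue measure, and
\[
h(x)=\sum_{(n,S)\in J}e_{n,S}\sum_{j\in S}x_{j,(n,S)}.
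\]
Write $h_m=\alpha_m^\top x_{\bar m}+\beta_m^\top x_m$. If $m$ receives an arrow from $G$, as every $m\in G$ does, then $\beta_m\ne0$ by \eqref{eq:hidden}. Otherwise $h_m=0$. Define $g$ by letting $M$ be uniform and, given $M=m$, letting $X_{\bar m}$ be standard normal. Given these, let $X_m$ be normal with identity covariance and mean
\[
-\beta_m\Big(\frac12+\frac{\alpha_m^\top x_{\bar m}}{\beta_m^\top\beta_m}\Big),
\]
or mean zero if $h_m=0$. Then $e^{h_m}$ has conditional expectation one. With $\xi=\log g$, the densities $g$ and $ge^h$ have the stated properties.
\end{proof}

The finiteness requirement is not stated in Theorem 1 of \citet{SR17}, but it can fail for their model even when $\xi=0$. Let $p=2$ and $\mcM=\{0,1\}^2$. Let the complete cases be standard bivariate normal with correlation $r\in(0,1)$, and let the observed item be $N(0,\sigma^2)$ under patterns $01$ and $10$. The integrand for pattern $11$ is proportional to $\exp(-x^\top Qx/2)$, where the smallest eigenvalue of $Q$ is $\sigma^{-2}-r/(1+r)$. No member of the model fits these data when $\sigma^2\ge1+1/r$.

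\section{Saturated models defined by a coefficient matrix}

We return to \eqref{eq:B}, for which $L_S$ is spanned by the columns $B(\cdot,n)$, $n\in\mcM_S$. We consider real matrices normalized by $B(n,n)=1$ and $B(m,n)=0$ for $m\prec n$. Condition \ref{c:1} with $S=\emptyset$ requires $B$ to be nonsingular. Let $|B-I|$ denote the matrix of the absolute values of the entries of $B-I$.

\begin{corollary}\label{cor:B}
For a normalized nonsingular $B$, the model \eqref{eq:B} has the equivalent properties in Theorem \ref{th:main} if and only if the spectral radius of $|B-I|$ is at most one.
\end{corollary}

\begin{proof}
Under Condition \ref{c:1}, the normalization gives $e_{n,O(n)}=B(\cdot,n)$. So $|B-I|$ is block triangular. Under Condition \ref{c:2}, each diagonal block $A$ satisfies $w^\top A\le w^\top$ with $w>0$, which bounds its spectral radius by one.

Conversely, order the irreducible classes of $|B-I|$ so that $B(m,n)=0$ when $m$ lies in an earlier class than $n$. On each class $G$, the Perron--Frobenius theorem gives positive weights with $\sum_{m\in G\setminus\{n\}}w_m|B(m,n)|\le w_n$. The diagonal blocks of $B$ are nonsingular. By \eqref{eq:taussky}, applied after rescaling, so are all their principal submatrices. Hence every principal submatrix of $B$ is nonsingular, which gives Condition \ref{c:1}.

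For $n\in G$, write $e_{n,S}=\sum_{k\in\mcM_S}c_kB(\cdot,k)$. By triangularity, $c$ and $e_{n,S}$ vanish on earlier classes. So the classes are the blocks of the borrowing graph, and on $G$ only the terms with $k\in G_S$ contribute. Finally,
\begin{align*}
\sum_{m\in G\setminus G_S}w_m|e_{n,S}(m)|
&\le\sum_{k\in G_S}|c_k|\Big\{w_k-\sum_{m\in G_S\setminus\{k\}}w_m|B(m,k)|\Big\}\\
&\le\sum_{m\in G_S}w_m|e_{n,S}(m)|=w_n.\qedhere
\end{align*}
\end{proof}

The model of \citet{SR17} has $B(m,n)=I(n\preceq m)$. In a tree graph, $B(m,n)$ indicates that $n$ is $m$ or an ancestor of $m$; this includes the complete-case restriction of \citet{Little93}. In these cases the spectral radius is zero and the borrowing graph is acyclic, so Theorem \ref{th:unb}(a) applies.

As an example with cycles, let $p\ge3$ and $\mcM=\{0,1\}^p$. Add $\tau$ to $I(n\preceq m)$ whenever $m$ is obtained from $n$ by exchanging one missing item with one observed item. The resulting models do not depend on the order of the items, and $\tau=0$ gives itemwise conditionally independent nonresponse. The diagonal block for the patterns with $k$ missing items, $0<k<p$, is $I+\tau A_k$. Here $A_k$ is the adjacency matrix of a connected regular graph of degree $k(p-k)$ that contains a triangle. Its largest eigenvalue is therefore $k(p-k)$, and its smallest exceeds $-k(p-k)$. By Corollary \ref{cor:B}, the model has the properties in Theorem \ref{th:main} exactly when
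\[
-\frac1{\lfloor p^2/4\rfloor}<\tau\le\frac1{\lfloor p^2/4\rfloor}.
\]
The left endpoint is excluded because $B$ is singular there.

\section{Saturated models defined by conditional independence}

\subsection{A graphical criterion}

For each item $j$, choose an equivalence relation $\sim_j$ on $\mcM$, and assume that
\begin{equation}\label{eq:ci}
X_j\indep M\mid X_{-j},\,M\in D\qquad\text{for every class $D$ of $\sim_j$}.
\end{equation}
Thus equivalent patterns share the conditional distribution of $X_j$ given the other items. Let $\sim_S$ be the equivalence relation generated by $\sim_j$, $j\in S$, with $\sim_\emptyset$ being equality. Let $L_S$ consist of the vectors that are constant on its classes.

For a positive density, \eqref{eq:ci} says that $\log g(x,m)-\log g(x,m')$ is free of $x_j$ whenever $m\sim_jm'$. By \eqref{eq:member}, this holds for all $j$ exactly when $\log g\in L(\mcX)$. So \eqref{eq:ci} is the model with $\xi=0$, and other choices of $\xi$ describe departures from it.

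\begin{corollary}\label{cor:ci}
The restriction defined by \eqref{eq:ci} has the equivalent properties in Theorem \ref{th:main} if and only if
\begin{enumerate}
\item[(i)] for every $S$, each class of $\sim_S$ contains exactly one pattern that observes $S$; and
\item[(ii)] no pattern lies on two different directed cycles of the graph that has an arrow $n\to m$ when $m\ne n$ and $m\sim_{O(n)}n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \ref{c:1} is (i). Under it, $e_{n,S}$ is the indicator of the $\sim_S$ class of $n$. This class is largest for $S=O(n)$, so the graph in (ii) is the borrowing graph. For a block $G$ with $|G|\ge2$, \eqref{eq:dom} becomes $\sum_{m\in G:\,n\to m}w_m\le w_n$. Summing over $n$ gives $\sum_md_mw_m\le\sum_mw_m$, where $d_m\ge1$ counts the arrows from $G$ into $m$. Hence every $d_m$ equals one, and the arrows within $G$ form a single cycle. Conversely, a single cycle satisfies \eqref{eq:dom} with equal weights. Finally, a pattern with $d_m\ge2$ lies on two different cycles, so (ii) holds exactly when every such block is a single cycle.
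\end{proof}

For example, let $p\ge3$ and $\mcM=\{0_p,n_1,\ldots,n_p\}$, where $n_j$ observes only item $j$. Let $\sim_j$ have two classes, namely $\{n_j,n_{j+1}\}$, with indices modulo $p$, and its complement. For $|S|\ge2$ the relation $\sim_S$ has a single class, and (i) follows. The only cycle is $n_1\to\cdots\to n_p\to n_1$. This model is saturated, although the incomplete patterns have to be fitted jointly.

\subsection{Itemwise conditionally independent nonresponse with absent patterns}

Itemwise conditionally independent nonresponse is the case in which $m\sim_jm'$ means $m_{-j}=m'_{-j}$. Suppose that $\mcM$ is closed downward, so that $n\preceq m\in\mcM$ implies $n\in\mcM$. The $\sim_S$ class of $m$ then consists of the patterns in $\mcM$ that agree with $m$ outside $S$. Hence (i) holds, and every arrow $n\to m$ has $n\prec m$, so Corollary \ref{cor:ci} applies.

For any other $\mcM$, the assumption alone does not identify the distribution. Take $m\in\mcM$ and $j$ with $m_j=1$, such that setting $m_j=0$ gives a pattern outside $\mcM$. Then $\{m\}$ is a class of $\sim_j$, so adding $\phi(x_j)$ to $\log g(x,m)$ for this one pattern preserves \eqref{eq:ci} for all items. Use this addition as $\xi$ in \eqref{eq:B}, with the coefficients of \citet{SR17}. By their Theorem 2, the other terms also respect \eqref{eq:ci}. On a table with $|\mcX_j|\ge2$, each $\phi$ therefore gives a density that fits $f$ and has itemwise conditionally independent nonresponse. By Condition \ref{c:1} for their matrix, two functions $\phi$ give different densities unless they differ by a constant.

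This applies to dropout as soon as some pattern misses two items. In such cases their construction selects one of many compatible distributions. Related effects of absent patterns in graphical models are studied by \citet{Tikka24} and \citet{Phung25}.

\section{A word of caution on the scope of the characterization}

Theorem \ref{th:main} concerns saturation for every sensitivity function. If only $\xi=0$ is of interest, Condition \ref{c:1} remains necessary, as the proof shows, and the two conditions remain sufficient. Condition \ref{c:2} is then no longer necessary. Take $p=3$ and $\mcM=\{0_3,n_1,n_2,n_3\}$ as above. Let $L_\emptyset=\R^{\mcM}$, let each $L_{\{j\}}$ consist of the vectors that are constant on $\{n_1,n_2,n_3\}$, and let $L_S$ consist of the constant vectors for $|S|\ge2$. When $\xi=0$, the incomplete patterns share the distribution obtained by raking the complete cases to the three observed margins. On a table this distribution exists and is unique \citep{Csiszar75}. Condition \ref{c:2}, however, would require each of three positive weights to be at least the sum of the other two. So this model is saturated at $\xi=0$ and loses identification under some sensitivity function. We have not classified the restrictions that behave in this way.

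The characterization is also confined to positive densities and to loglinear restrictions. Assumptions that pool the probabilities of several patterns, such as pattern graphs with multiple parents, are in general not of this form.

\begin{thebibliography}{99}

\bibitem[Camion and Hoffman(1966)]{Camion66}
Camion, P. and Hoffman, A.~J. (1966). On the nonsingularity of complex matrices. \emph{Pacific J. Math.}, 17:211--214.

\bibitem[Carlier and Laborde(2020)]{Carlier20}
Carlier, G. and Laborde, M. (2020). A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.}, 52:709--717.

\bibitem[Chen(2022)]{Chen22}
Chen, Y.-C. (2022). Pattern graphs: A graphical approach to nonmonotone missing data. \emph{Ann. Statist.}, 50:129--146.

\bibitem[Chen and Sadinle(2019)]{ChenSadinle19}
Chen, Y.-C. and Sadinle, M. (2019). Nonparametric pattern-mixture models for inference with missing data. arXiv:1904.11085.

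\bibitem[Csisz\'ar(1975)]{Csiszar75}
Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3:146--158.

\bibitem[Gautier et~al.(2019)]{Gautier19}
Gautier, A., Tudisco, F., and Hein, M. (2019). The Perron--Frobenius theorem for multihomogeneous mappings. \emph{SIAM J. Matrix Anal. Appl.}, 40:1179--1205.

\bibitem[Little(1993)]{Little93}
Little, R.~J.~A. (1993). Pattern-mixture models for multivariate incomplete data. \emph{J. Amer. Statist. Assoc.}, 88:125--134.

\bibitem[Malinsky et~al.(2022)]{Malinsky22}
Malinsky, D., Shpitser, I., and Tchetgen Tchetgen, E.~J. (2022). Semiparametric inference for nonmonotone missing-not-at-random data: The no self-censoring model. \emph{J. Amer. Statist. Assoc.}, 117:1415--1423.

\bibitem[McDiarmid(1989)]{McDiarmid89}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press.

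\bibitem[M\"uller et~al.(2016)]{Muller16}
M\"uller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A., and Dickenstein, A. (2016). Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. \emph{Found. Comput. Math.}, 16:69--97.

\bibitem[M\"uller et~al.(2019)]{Muller19}
M\"uller, S., Hofbauer, J., and Regensburger, G. (2019). On the bijectivity of families of exponential/generalized polynomial maps. \emph{SIAM J. Appl. Algebra Geom.}, 3:412--438.

\bibitem[Nabi et~al.(2020)]{Nabi20}
Nabi, R., Bhattacharya, R., and Shpitser, I. (2020). Full law identification in graphical models of missing data: Completeness results. In \emph{Proc. 37th Int. Conf. Machine Learning}. arXiv:2004.04872.

\bibitem[Phung et~al.(2025)]{Phung25}
Phung, T., Reese, K., Shpitser, I., and Bhattacharya, R. (2025). Recursive equations for imputation of missing not at random data with sparse pattern support. arXiv:2507.16107.

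\bibitem[Robins(1997)]{Robins97}
Robins, J.~M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. \emph{Statist. Med.}, 16:21--37.

\bibitem[Sadinle and Reiter(2017)]{SR17}
Sadinle, M. and Reiter, J.~P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. \emph{Biometrika}, 104:207--220. arXiv:1609.00656.

\bibitem[Sadinle and Reiter(2018)]{SR18}
Sadinle, M. and Reiter, J.~P. (2018). Sequential identification of nonignorable missing data mechanisms. \emph{Statist. Sinica}, 28:1741--1759.

\bibitem[Shpitser(2016)]{Shpitser16}
Shpitser, I. (2016). Consistent estimation of functions of data missing non-monotonically and not at random. In \emph{Advances in Neural Information Processing Systems 29}.

\bibitem[Simas et~al.(2026)]{Simas26}
Simas, A.~B., Wallin, J., and Xiong, Z. (2026). A formulation of missing data models in two distribution spaces. arXiv:2612.38420.

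\bibitem[Suen and Chen(2026)]{SuenChen26}
Suen, D. and Chen, Y.-C. (2026). Modeling multivariate missingness with tree graphs and conjugate odds. arXiv:2602.16992.

\bibitem[Taussky(1949)]{Taussky49}
Taussky, O. (1949). A recurring theorem on determinants. \emph{Amer. Math. Monthly}, 56:672--676.

\bibitem[Tikka and Karvanen(2024)]{Tikka24}
Tikka, S. and Karvanen, J. (2024). Monotone missing data: A blessing and a curse. arXiv:2411.03848.

\end{thebibliography}

\end{document}
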